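# Undecidability of Frank-Wolfe Convergence and ∃ℝ-Completeness of Symmetric-NMF under Simplicial Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

The Frank-Wolfe (FW) algorithm minimizes every smooth convex function over a compact convex set, but on piecewise linear functions it sometimes works and sometimes does not. Zhao and Gordon asked for conditions that tell these cases apart. In this paper we prove that no effective condition does: convergence of FW to the optimal value is undecidable for convex piecewise linear functions over a simplex of fixed dimension. This holds for a single run with step size $2/(t+2)$ that never meets a tie. It also holds, in dimension 12, for the guarantee over all starting points, subgradients and diminishing step sizes. If the guarantee is required on every domain, there is a simple exact condition: the sublevel sets have no corners. As a second contribution, we settle their conjecture that symmetric nonnegative matrix factorization under a simplicial constraint is NP-hard, by showing that it is complete for the existential theory of the reals.

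## 1 INTRODUCTION

The FW algorithm (Frank and Wolfe, 1956) is widely used in machine learning because it accesses the feasible set only through linear minimization. With preset step sizes it needs no tuning, and it converges whenever the objective is convex with a finite curvature constant (Dunn and Harshbarger, 1978; Jaggi, 2013). A uniformly continuous gradient is also enough (Xu, 2017). With subgradients in place of gradients it can fail (Nesterov, 2018).

Zhao and Gordon (2018) applied FW to simplicial symmetric nonnegative matrix factorization (SSymNMF), a model for probabilistic clustering. They also gave two piecewise linear problems on the same triangle, such that FW fails on one and solves the other. They asked for a necessary condition for FW to succeed on convex problems, and for sufficient conditions in the piecewise linear case. For SSymNMF itself, they conjectured NP-hardness and left uniqueness of the solution open.

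Existing projection-free methods for nonsmooth problems change the algorithm, for instance by smoothing (Lan, 2013; Thekumparampil et al., 2020). In the smooth case the iterates can fail to converge although their values converge (Bolte et al., 2024). Neither line of work says when the unmodified algorithm reaches the optimal value of a nonsmooth problem.

Undecidability is known for general piecewise affine systems (Koiran et al., 1994; Asarin et al., 1995; Blondel et al., 2001) and for constrained random walks (Gamarnik, 2002). We use the same encodings of machines. The idea of computing by repeatedly selecting an extreme score and adding a fixed vector also appears in the Waterfall Model programming language of ais523. In these settings one may choose the motion in each region freely. In FW, a single convex function determines both the regions and the motion, and all runs must be controlled at the kinks as well.

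For factorization, membership in the completely positive cone is NP-hard (Dickinson and Gijben, 2014), and so is best rank-two symmetric approximation (Vandaele, 2026). ∃ℝ-completeness is known for nonnegative factorizations with a bound on the inner dimension (Shitov, 2016) or with side constraints (Majumdar, 2026). An SSymNMF instance consists of one matrix, and the inner dimension is free.

**Contributions**. We first show that FW succeeds for a convex function on every domain iff its sublevel sets above the minimum have no corners (Thm. 1). Our main result is that, once the domain is fixed, no decidable condition is both necessary and sufficient. We prove this for one deterministic run (Thm. 2) and for the guarantee over all runs (Thm. 3). Finally, we prove that SSymNMF is ∃ℝ-complete and that deciding uniqueness is ∀ℝ-hard (Thm. 4).

## 2 PRELIMINARY

### 2.1 Frank-Wolfe ALGORITHM

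Let $f:\mathbb R^d\to\mathbb R$ be convex, let $\mathcal D$ be compact and convex, and put $f^*=\min_{\mathcal D}f$. Write $\mathrm{LMO}(g)=\arg\min_{s\in\mathcal D}g^Ts$. A *run* starts at some $x^{(0)}\in\mathcal D$ and follows

$$g^{(t)}\in\partial f(x^{(t)}),\qquad s^{(t)}\in\mathrm{LMO}(g^{(t)}),\qquad x^{(t+1)}=(1-\gamma_t)x^{(t)}+\gamma_ts^{(t)}.$$

**Definition 1.** FW *succeeds* on $(f,\mathcal D)$ if $f(x^{(t)})\to f^*$ for every run with $\gamma_t\in[0,1]$, $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$.

A *piecewise linear* function means a maximum of finitely many rational affine functions. Our hard instances use the simplex $\mathcal S_d=\{x\in\mathbb R_+^d\mid\mathbf 1^Tx\le1\}$.

We need two classical undecidable problems. A counter machine has finitely many nonnegative integer counters and three kinds of instruction:

- increment a counter and jump;
- jump to one instruction if a counter is zero, and otherwise decrement it and jump to another;
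- halt.

**Fact 1** (Minsky, 1967). There is a fixed counter machine $M$ for which it is undecidable, given $n$, whether $M$ halts from the counter values $(n,0,\dots,0)$.

A *planar system* is a partial map $G$ of $\mathbb R^2$ that is defined on finitely many disjoint closed rational rectangles and is rational affine on each.

**Fact 2** (Hooper, 1966; see Blondel et al., 2001; Kari, 2008). It is undecidable whether a planar system has an infinite orbit, i.e., a point at which all its iterates are defined.

The appendix recalls how this form follows from Hooper's theorem.

### 2.2 SymNMF UNDER SIMPLICIAL CONSTRAINT

**Definition 2** (SSymNMF). Given a rational, nonnegative, positive semidefinite $n\times n$ matrix $P$, decide whether $P=WW^T$ for some $k$ and some $W\in\mathbb R_+^{n\times k}$ with $W\mathbf 1_k=\mathbf 1_n$.

We identify factorizations that differ by zero columns or by the order of the columns.

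The class ∃ℝ consists of the problems that reduce in polynomial time to real solvability of polynomial equations and inequalities. It contains NP. The complements of its problems form ∀ℝ.

**Fact 3** (Abrahamsen et al., 2018, after rescaling). Deciding whether a system of rational quadratic equations has a solution in $[-1,1]^N$ is ∃ℝ-complete.

## 3 Frank-Wolfe ON NONSMOOTH CONVEX PROBLEMS

### 3.1 A GEOMETRIC CONDITION

We start with a sufficient condition. Write $f'(x;v)=\max_{g\in\partial f(x)}g^Tv$ for the directional derivative.

**Lemma 1.** Suppose that $f'(x;s-x)<0$ whenever $x\in\mathcal D$, $f(x)>f^*$, $g\in\partial f(x)$ and $s\in\mathrm{LMO}(g)$. Then FW succeeds on $(f,\mathcal D)$.

*Proof.* Fix $\varepsilon>0$, and let $Z$ be the set of such pairs $(x,s)$ with $f(x)\ge f^*+\varepsilon$. Subgradients are bounded on $\mathcal D$, and both $\partial f$ and LMO have closed graphs. Hence $Z$ is compact.

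The quotient $q_\gamma(x,s)=(f(x+\gamma(s-x))-f(x))/\gamma$ is continuous in $(x,s)$ and nondecreasing in $\gamma$. So the open sets $\{q_{1/m}<-1/m\}$ increase with $m$ and cover $Z$, and one of them contains $Z$.

Once $\gamma_t\le1/m$, a step from a point of value at least $f^*+\varepsilon$ therefore lowers $f$ by at least $\gamma_t/m$. Since $\sum_t\gamma_t=\infty$, the value is below $f^*+\varepsilon$ infinitely often. Any step raises $f$ by at most $O(\gamma_t)$, so $\limsup_tf(x^{(t)})\le f^*+\varepsilon$. ∎

**Theorem 1.** For a convex $f:\mathbb R^d\to\mathbb R$, the following are equivalent:

1. FW succeeds on $(f,\mathcal D)$ for every compact convex $\mathcal D$.
2. FW succeeds whenever $\mathcal D$ is the convex hull of three points.
3. At every $x$ with $0\notin\partial f(x)$, all subgradients are positive multiples of one another.

*Proof.* Clearly 1 implies 2. Assume 3, and take $x,g,s$ as in Lemma 1. Then $0\notin\partial f(x)$ and $g^T(s-x)\le f^*-f(x)<0$. Every other subgradient at $x$ gives the same sign, so Lemma 1 yields 1.

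Now suppose 3 fails at $x$. Since $\partial f(x)$ is convex and avoids $0$, it contains linearly independent $g_1,g_2$. Choose $v$ with $g_1^Tv=1$ and $g_2^Tv=-1$, and choose $z$ with $f(z)<f(x)$. By moving $z$ toward $x$, we may assume that $|g^T(z-x)|<1$ for all subgradients $g$ along the segment $[x-v,x+v]$. Let $\mathcal D=\operatorname{conv}\{x-v,x+v,z\}$.

At $x+\lambda v$ with $\lambda>0$, monotonicity of $\partial f$ gives $g^Tv\ge1$, so the LMO returns $x-v$. For $\lambda<0$ it returns $x+v$. At $\lambda=0$ we use $g_1$. A run started on the segment then stays on it, where $f\ge f(x)>f(z)$. So 2 fails. ∎

**Remark**. Condition 3 says that each sublevel set above the minimum has a unique normal direction at every boundary point. Lemma 1 covers the successful example of Zhao and Gordon. Its hypothesis is necessary and sufficient for all runs with exact line search to converge to $f^*$. The same proof gives sufficiency, and a run can stay forever at a violating point with $\gamma_t=0$. Preset step sizes admit no such test, as we show next.

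### 3.2 UNDECIDABILITY FOR A SINGLE RUN

**Theorem 2.** There are a fixed $d$, a fixed vertex $x^{(0)}$ of $\mathcal S_d$, and piecewise linear functions $f_n$, computable from $n$ and with a fixed number of pieces, such that the run from $x^{(0)}$ with $\gamma_t=2/(t+2)$ has the following properties.

1. At every step, the subgradient and the LMO answer are unique.
2. If $M$ halts on input $n$, then $f_n(x^{(t)})-f_n^*\to0$.
3. Otherwise $f_n(x^{(t)})-f_n^*\ge1$ for all $t$.

Hence convergence of this run to the optimal value is undecidable.

*Proof.* For $t\ge1$ put $y^{(t)}=\frac{t(t+1)}2x^{(t)}$. The update gives

$$y^{(t)}=\sum_{r=1}^tr\,s^{(r-1)}.\tag{1}$$

We make the chosen vertices trace a walk in the control graph of $M$. Consecutive weights in (1) differ by exactly one, which lets us store the counters.

**The objective.** Take one node for each instruction, with a single halting node $H$. Replace each branch $b$ of an instruction by a path of three edges $b_1,b_2,b_3$ through two new nodes. Add a node $S$, an edge $e_1$ from $S$ to the first instruction, and an edge $e_0$ that enters $S$ and has no tail. The coordinates of $\mathbb R^d$ are the edges, and $x^{(0)}$ is the unit vector of $e_0$.

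Let $\delta_i(b)\in\{-1,0,1\}$ be the change of counter $i$ on branch $b$, and let $(n_i)=(n,0,\dots,0)$. Define the linear forms

$$\sigma=\sum_ex_e,\qquad\phi_v=\sum_{e\text{ into }v}x_e-\sum_{e\text{ out of }v}x_e,$$

$$\psi_b=x_{b_1}-2x_{b_2}+x_{b_3},\qquad c_i=n_ix_{e_1}+\sum_b\delta_i(b)(x_{b_2}-x_{b_1}).$$

Put $K=n+16$. For an edge $e$ leaving a node $v$, define

$$\ell_e=\sigma+K\phi_v+\begin{cases}-2\psi_b+\tfrac12x_{e_1}-c_i&\text{if }e=b_1\text{ and }b\text{ is the zero branch of a test of counter }i,\\-2\psi_b&\text{if }e=b_1\text{ for any other branch }b,\\0&\text{otherwise.}\end{cases}$$

We say that $\ell_e$ belongs to $v$. The form $\ell_H=\sigma+K\phi_H$ belongs to $H$. Let $f_n$ be the maximum of all the $\ell_e$ and $\ell_H$. On $\mathcal S_d$ we have $f_n\ge\ell_H\ge\sigma$, so $f_n^*=f_n(0)=0$.

**The LMO.** All coefficients of $\ell_H$ are positive, so its LMO answer is $0$.

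We claim that the answer for $\ell_e$ is the unit vector of $e$. In the third case, only $e$ has a negative coefficient. In the first two cases, $e$ has coefficient $-K-1$. Another edge leaving $v$ has coefficient at least $-K$, and every remaining coefficient is at least $-n-2>-K$. This proves the claim.

**The run.** At $x^{(0)}$ the only maximal form is $\ell_{e_1}$, so the first step selects $e_1$. Suppose that the first $t\ge1$ steps have followed the computation of $M$ and arrived at a node $v$. We evaluate the forms at $y^{(t)}$.

A completed visit to a node contributes $r-(r+1)=-1$ to its form $\phi$. Thus $\phi_u\le0$ for $u\ne v$. Visits to $v$ are at least three steps apart, so $\phi_v\ge2t/3$.

A completed branch $b$ contributes $0$ to $\psi_b$ and $\delta_i(b)$ to $c_i$. At most one branch is incomplete, so $|\psi_b|\le t+1\le2t$ and $c_i\ge-t$. Also $y^{(t)}_{e_1}=1$.

It follows that every form belonging to a node other than $v$ is at most $\sigma+6t$. Some form belonging to $v$ has no counter term, and this form is at least

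$$\sigma+2Kt/3-4t>\sigma+6t.$$

So every maximal form belongs to $v$. There is only one form at $v$ unless $v$ is a test.

At a test, all $\psi_b$ vanish and $c_i$ is the true counter value. The form of the zero branch exceeds the other form by $\frac12-c_i$. Hence the correct branch is strictly maximal. By homogeneity the same holds at $x^{(t)}$, which completes the induction.

If $M$ never halts, then $\sigma(x^{(t)})=1$ for all $t$, so $f_n(x^{(t)})\ge1$. If the walk reaches $H$, the next step only scales the iterate toward $0$. Then $\ell_H$ remains the unique maximal form forever, and $x^{(t)}\to0$. ∎

### 3.3 UNDECIDABILITY FOR ALL RUNS

Thm. 2 depends on one starting point and on the exact step sizes. A convergence theorem usually covers all runs, and one might hope that this stronger property is easier to characterize. It is undecidable as well.

**Theorem 3.** From a planar system $G$ one can compute a convex piecewise linear $f$ on $\mathbb R^{12}$ such that:

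1. If $G$ has no infinite orbit, FW succeeds on $(f,\mathcal S_{12})$.
2. Otherwise some run with $\gamma_t=(2+o(1))/t$ has $f(x^{(t)})\ge f^*+1$ for all $t$.

Hence the success of FW on $\mathcal S_{12}$ is undecidable.

We first encode orbits by six registers that can only grow. We then build an objective under which, in the limit, a run can raise a register only where the encoding permits it.

**Encoding of orbits.** After an affine change of coordinates, all rectangles lie in $[1,2]^2$. Represent an orbit $(\xi_k,\eta_k)_{k\ge0}$ by

$$z_{3k}=4^{3k},\qquad z_{3k+1}=4^{3k+1}\xi_k,\qquad z_{3k+2}=4^{3k+2}\eta_k.\tag{2}$$

Then $4^n\le z_n\le2\cdot4^n$. For any positive sequence $z$, put $\pi_k=(16z_{3k+1},4z_{3k+2})/z_{3k+3}$ and consider the relations

$$\begin{aligned}E_{3k+3}&:\quad z_{3k+3}=64z_{3k},\\E_{3k+4}&:\quad\pi_k\in\operatorname{dom}G,\quad z_{3k+4}=4z_{3k+3}\,G(\pi_k)_1,\\E_{3k+5}&:\quad\pi_k\in\operatorname{dom}G,\quad z_{3k+5}=16z_{3k+3}\,G(\pi_k)_2.\end{aligned}$$

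The sequence (2) satisfies them. Conversely, if a positive sequence satisfies $E_n$ for all large $n$, then $\pi_{k+1}=G(\pi_k)$ for all large $k$, so $G$ has an infinite orbit. The relation $E_n$ involves only $z_{n-4},\dots,z_n$, and its form depends only on $n\bmod3$.

Index the coordinates of $\mathbb R^6$ modulo 6. Let $R_j$ consist of $0$ and the positive vectors $y$ such that

- (a) $y_{i+1}\ge2y_i$ for $i=j+1,\dots,j+4$;
- (b) $(y_{j+1},\dots,y_{j+5})$ satisfies $E_{j+5}$;
- (c) $y_i\ge4^{-7}\,\mathbf 1^Ty$ for all $i$.

After clearing the denominator in $\pi_k$, each $R_j$ is the union of a computable finite family $\mathcal C_j$ of closed rational polyhedral cones.

Call a path $Y:[0,\infty)\to\mathbb R_+^6$ *legal* if it is continuous and coordinatewise nondecreasing, $\mathbf 1^TY(\tau)=e^\tau$, and $Y_j$ is constant near every $\tau$ with $Y(\tau)\notin R_j$.

**Lemma 2.** If a legal path exists, then $G$ has an infinite orbit.

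*Proof.* The sum of the coordinates strictly increases, so $Y$ always lies in some $R_i$. On $R_i\setminus\{0\}$ we have $y_{i+1}<\dots<y_{i+5}$. Consider the condition

$$(T_n):\qquad Y_n\ge Y_{n+2}\quad\text{and}\quad Y_{n+1}\le Y_{n+3}.$$

Its first inequality excludes $R_{n+3}$, $R_{n+4}$ and $R_{n+5}$. Its second excludes $R_{n+2}$. Near a time at which $(T_n)$ holds, only $Y_n$ and $Y_{n+1}$ can therefore change.

Suppose $Y(0)\in R_j$. Then $Y_{j+1}<Y_{j+3}$ and $Y_{j-1}>Y_{j+1}$ at time $0$. So $(T_j)$ holds if $Y_j\ge Y_{j+2}$, and $(T_{j-1})$ holds otherwise. This starts an induction.

Suppose $(T_n)$ holds at time $\tau_n$. Let $[\tau_n,\tau_{n+1}]$ be the longest interval starting there on which it holds. Four coordinates are constant on this interval, so it is bounded by (c).

These four coordinates remain constant slightly beyond $\tau_{n+1}$, and $Y_n$ cannot decrease. Maximality thus forces $Y_{n+1}=Y_{n+3}$ at $\tau_{n+1}$. This excludes $R_n$, so $Y(\tau_{n+1})\in R_{n+1}$. In particular $Y_{n+2}<Y_{n+4}$ there, and $(T_{n+1})$ holds at $\tau_{n+1}$.

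Now put $z_n=Y_n(\tau_{n+1})>0$. The coordinate $Y_n$ is constant on $[\tau_{n+1},\tau_{n+5}]$. Hence, for large $n$,

$$(Y_{n-4},\dots,Y_n)(\tau_{n+1})=(z_{n-4},\dots,z_n).$$

Condition (b) for $R_{n+1}$ says that this tuple satisfies $E_n$. ∎

**The objective.** Name the twelve coordinates $x_j^+,x_j^-$ for $j\bmod6$, and put

$$u_j=x_j^++x_j^-,\qquad w_j=x_j^+-x_j^-,\qquad\sigma=\sum_ju_j.$$

The vector $u$ holds the registers, and $w$ is used to steer the LMO. For a cone $C$ given by inequalities $\ell(u)\ge0$, let $v_C(u)=\sum_\ell\max\{0,-\ell(u)\}$. This function is convex and nonnegative, and it vanishes exactly on $C$.

Let $F=\sum_j\sum_{C\in\mathcal C_j}v_C$. Let $A$ be the sum of the absolute values of the coefficients of all the forms $\ell$ occurring in $F$, and put $B=A+2$. Define $f$ as the maximum of the functions

$$\begin{aligned}f_0&=B\sigma+F(u)+1-\sigma,\\f_{j,C}&=B\sigma+F(u)-v_C(u)+3B|w_j|\qquad(C\in\mathcal C_j).\end{aligned}$$

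Each $F-v_C$ is a sum of convex functions, so $f$ is convex and piecewise linear. On $\mathcal S_{12}$ we have $f\ge f_0\ge1+\sigma$, and $f^*=f(0)=1$.

**Lemma 3.** Let $x\in\mathcal S_{12}$, $g\in\partial f(x)$ and $s\in\mathrm{LMO}(g)$. If $s_j^\pm>0$, then $\pm w_j\le0$ and

$$v_C(u)+1-\sigma\le3B|w_j|\quad\text{for some }C\in\mathcal C_j.\tag{3}$$

*Proof.* The vector $g$ is a convex combination of subgradients of the functions that attain the maximum at $x$. Therefore

$$g_j^\pm=a_j\pm3B\theta_j,\qquad1\le a_j\le2B,\qquad\theta_jw_j\ge0,\tag{4}$$

where $\theta_j=0$ unless some $f_{j,C}$ is maximal.

If $s_j^\pm>0$, then $g_j^\pm\le0$, since otherwise setting this coordinate to zero would improve $s$. Thus $\pm\theta_j<0$. This gives $\pm w_j\le0$, and it gives $f_{j,C}(x)\ge f_0(x)$ for some $C$, which is (3). ∎

*Proof of Thm. 3.* **Part 1.** Take any run as in Definition 1. If $s^{(t)}=0$ for all large $t$, then $x^{(t)}\to0$ and we are done. We assume that $s^{(t)}\ne0$ infinitely often and construct a legal path, contradicting Lemma 2.

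By Lemma 3, the two terms in the update of $w_j$ never have the same strict sign. So

$$|w_j^{(t+1)}|\le\max\{(1-\gamma_t)|w_j^{(t)}|,\ \gamma_t\}.$$

Since $\gamma_t\to0$ and $\sum_t\gamma_t=\infty$, we get $w^{(t)}\to0$. By (3), $1-\sigma^{(t)}\to0$ along the times with $s^{(t)}\ne0$. At any other time, $1-\sigma^{(t)}$ is at most its value at the next such time. Hence $\sigma^{(t)}\to1$.

Discard the steps with $\gamma_t=0$ and finitely many initial steps, so that $0<\gamma_t\le1/2$. Put $\rho_t=-\sum_{r<t}\ln(1-\gamma_r)$, which tends to infinity with vanishing increments. Define $y(\rho_t)=e^{\rho_t}u^{(t)}$ and interpolate linearly. Writing $u(s)$ for the $u$-coordinates of $s$, we have

$$y(\rho_{t+1})-y(\rho_t)=(e^{\rho_{t+1}}-e^{\rho_t})\,u(s^{(t)}).$$

The paths $\tau\mapsto e^{-\rho_t}y(\rho_t+\tau)$ are thus nondecreasing. On each bounded interval they are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a nondecreasing path $Y$. Since $\sigma^{(t)}\to1$, we have $\mathbf 1^TY(\tau)=e^\tau$.

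Suppose $Y(\tau)\notin R_j$. Then for all $C\in\mathcal C_j$, the values $v_C(e^{-\tau'}Y(\tau'))$ are bounded away from zero for $\tau'$ near $\tau$. Far enough along the subsequence, (3) therefore fails at every step in the corresponding time window, because $w^{(t)}\to0$. By Lemma 3, none of these steps raises $y_j$. So $Y_j$ is constant near $\tau$, and $Y$ is legal.

**Part 2.** Take the sequence (2) of an infinite orbit. We describe an unnormalized vector in $\mathbb R^{12}_+$. The iterate is this vector divided by its total mass. Adding mass to one coordinate is then a step toward the corresponding vertex, with $\gamma_t$ equal to the added mass divided by the new total.

Start with mass $z_j/2$ in each of $x_j^+$ and $x_j^-$, for $j=0,\dots,5$. In phase $n=0,1,\dots$, raise register $j=n\bmod6$ from $z_n$ to $z_{n+6}$. Do this by pairs of steps that add equal masses, first to $x_j^+$ and then to $x_j^-$.

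Throughout the phase, the other registers hold $z_{n+1},\dots,z_{n+5}$. Every register is at least $4^n$ and the total is below $4^{n+7}$. So $u\in C$ for some $C\in\mathcal C_j$. Also $\sigma=1$ and $w_i=0$ for $i\ne j$. Hence $f_{j,C}$ is maximal, and its subgradients are subgradients of $f$.

Before the first step of a pair, $w_j=0$ and we may take $\theta_j=-1$ in (4). Then $g_j^+$ is the only negative entry of $g$. Before the second step, $w_j>0$ and $\theta_j=1$, so $g_j^-$ is the only negative entry. Both steps are therefore FW steps. Since $\sigma=1$ throughout, $f\ge f^*+1$ along the run.

It remains to choose the step sizes. Let $m_n=z_n+\dots+z_{n+5}$, which grows geometrically. In phase $n$ use $\lceil(\sqrt{m_{n+1}}-\sqrt{m_n})/\sqrt2\,\rceil$ pairs, each raising the square root of the total mass by the same amount. This amount tends to $\sqrt2$. After $t$ steps the total is $(1+o(1))t^2/2$, and the next step adds $(1+o(1))t$. Thus $\gamma_t=(2+o(1))/t$. ∎

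**Remark**. The failing run in Thm. 3 uses the freedom to choose subgradients and step sizes, while the run in Thm. 2 involves no choice. For either notion of convergence, every decidable sufficient condition misses some instances that FW solves. Likewise, every decidable necessary condition admits some instances on which FW fails.

## 4 THE COMPLEXITY OF SymNMF UNDER SIMPLICIAL CONSTRAINT

We now turn to the factorization problem. Conditions for uniqueness of symmetric NMF were studied by Huang et al. (2014). The next theorem shows that an exact and efficient test for SSymNMF would imply P = ∃ℝ.

**Theorem 4.** SSymNMF is ∃ℝ-complete, and in particular NP-hard. From any system of rational quadratic equations, one can compute in polynomial time an instance whose factorizations, over all $k$, are in bijection with the solutions in $[-1,1]^N$. Deciding uniqueness is ∀ℝ-hard, even when a factorization is promised to exist.

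Membership in ∃ℝ needs an argument because $k$ can be exponential in the input length. Already $P=(1/m)$ requires $k\ge m$. The first lemma below removes this obstacle, and the second supplies the problem we reduce from. Both are proved in the appendix.

**Lemma 4.** $P$ has a simplicial factorization iff there are $v_j\in\mathbb R_+^n$ and reals $s_j\ge1$, for $j=1,\dots,n^2+4n$, with $\sum_jv_jv_j^T=P$ and $\sum_js_jv_j=\mathbf 1_n$.

**Lemma 5.** From a system of rational quadratic equations, one can compute in polynomial time rational matrices $L,U,\Gamma$ such that the solutions in $[-1,1]^N$ are in bijection with the real matrices $X$ satisfying

$$L\le X\le U\ \text{ entrywise},\qquad XX^T=\Gamma.\tag{5}$$

*Proof of Thm. 4.* Lemma 4 gives membership in ∃ℝ. For hardness, take an instance of (5) in which $X$ has $r$ columns. Choose a positive integer $\alpha$ that bounds all $|L_{ac}|$ and $|U_{ac}|$. Define $\beta_{ac}$ and $\beta'_{ac}$ by

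$$\beta_{ac}+\beta'_{ac}=\alpha+L_{ac},\qquad\beta_{ac}-\beta'_{ac}=\alpha-U_{ac}.$$

We build a matrix $W(X)$ with $4r$ columns, indexed by $(c,\epsilon,\epsilon')\in[r]\times\{\pm1\}^2$. For each block $c$ it has four *tag rows* $A_{c,\pm}$ and $B_{c,\pm}$. The row $A_{c,\epsilon}$ equals $1/2$ on the two columns $(c,\epsilon,\pm1)$. The row $B_{c,\epsilon'}$ equals $1/2$ on $(c,\pm1,\epsilon')$. Both vanish elsewhere. For each row $a$ of $X$, there is also a *data row* with entries

$$W_{a,(c,\epsilon,\epsilon')}=\frac{\alpha+\beta_{ac}\epsilon+\beta'_{ac}\epsilon'+X_{ac}\epsilon\epsilon'}{4r\alpha}.\tag{6}$$

All rows sum to one. The entries with $\epsilon\epsilon'=1$ are nonnegative iff $X\ge L$, and those with $\epsilon\epsilon'=-1$ are nonnegative iff $X\le U$.

The functions $1,\epsilon,\epsilon',\epsilon\epsilon'$ are orthogonal on $\{\pm1\}^2$, and the tag rows involve only the first three. So $W(X)W(X)^T$ is an injective affine function of $XX^T$. Let $P$ be its value at $\Gamma$. Each solution of (5) gives a factorization of $P$. If $P$ is not nonnegative and positive semidefinite, then (5) has no solution and we output the no-instance $(2)$ instead.

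Conversely, let $V$ be a simplicial factor of $P$ with any number of columns. Fix $c$, and write $A_\pm,B_\pm$ for the corresponding rows of $V$. The entries of $P$ give

$$A_+^TA_-=B_+^TB_-=0,\qquad\|A_++A_--B_+-B_-\|^2=0.$$

Put $h=A_++A_-=B_++B_-$. Its support splits into four sets $J_{\epsilon\epsilon'}$, where $A_\epsilon=B_{\epsilon'}=h$ on $J_{\epsilon\epsilon'}$.

Since $A_\epsilon^TB_{\epsilon'}=1/4$, the squares of the entries of $h$ on each set sum to $1/4$. The entries themselves thus sum to at least $1/2$, with equality only if the set is a single column. But $A_\epsilon$ sums to one over two such sets. So each set is a single column, with entry $1/2$.

Tag rows of different blocks are orthogonal, so they use different columns. We have therefore identified $4r$ labelled columns of $V$.

Now consider a data row of $V$. Its inner products with the tag rows fix its components along $1,\epsilon,\epsilon'$ in every block. It thus has the form (6) on the labelled columns, for unique numbers $X_{ac}$. These entries already sum to one, so the row vanishes elsewhere. Hence $V=W(X)$ up to order and zero columns, for a unique $X$, and this $X$ satisfies (5). This proves the bijection, and Fact 3 gives hardness.

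For uniqueness, add to a given system a variable $b$ and the equations $b^2=b$ and $(1-b)x_i=0$. Multiply each constant term of the original equations by $b$. The new system has the zero solution, and it has another one iff the original system is solvable. ∎

## 5 CONCLUSION

We have shown that the success of FW on a convex problem has an exact geometric characterization when the domain is arbitrary, and has no effective characterization when the domain is a fixed simplex of large enough dimension. We have also determined the complexity of SSymNMF. All our hardness results concern exact arithmetic and worst-case instances. We have not optimized the dimensions in Thms. 2 and 3, and the smallest dimension in which FW convergence is undecidable remains open.

## A MISSING PROOFS

**Derivation of Fact 2.** Hooper proved that it is undecidable whether a Turing machine runs forever from some state and some infinite tape.

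For tape symbols $a\in\{0,\dots,b-1\}$ put $h_a(\xi)=(2a+\xi)/(2b)$. The intervals $I_a=h_a([0,1])$ are disjoint. Encode the state $q\in\mathbb N$, the left tape $a_1a_2\dots$ and the right tape $c_1c_2\dots$, with $c_1$ scanned, by the limit point

$$(2q+h_{a_1}h_{a_2}\cdots,\ \ h_{c_1}h_{c_2}\cdots).$$

A machine step removes and prepends leading symbols. It is therefore affine on each rectangle $(2q+I_a)\times I_c$ with $(q,c)$ nonhalting. An infinite computation gives an infinite orbit.

Conversely, given an infinite orbit, expand both coordinates of its first point into symbols as far as possible, and fill the rest of the tape arbitrarily. The orbit stays in the rectangles, so it never reaches a position where an expansion broke off. It thus follows the machine, which runs forever. ∎

**Proof of Lemma 4.** For each $s\ge1$ there is a nonnegative vector $a$ with $\|a\|_2=1$ and $\|a\|_1=s$, by continuity in dimension $\lceil s^2\rceil$. Given $v_j$ and $s_j$, take such a vector for $s=s_j$ and use the columns $a_lv_j$. Together these columns form a simplicial factor.

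Conversely, let $w_1,\dots,w_k$ be the columns of a simplicial factor. By Carathéodory's theorem there is $\lambda\ge0$ with at most $n(n+3)/2$ nonzero entries such that $\sum_j\lambda_jw_jw_j^T=P$ and $\sum_j\lambda_jw_j=\mathbf 1$. For $\nu\ge0$ write $r(\nu)=\mathbf 1-\sum_j\sqrt{\nu_j}\,w_j$. Since also $\sum_jw_j=\mathbf 1$,

$$r(\lambda)=\tfrac12\sum_j\bigl(1-\sqrt{\lambda_j}\bigr)^2w_j.$$

Let $J=\{j\mid\lambda_j\ne1\}$ and $E=\operatorname{span}\{w_j\mid j\in J\}$, and choose a basis of $E$ among these columns. The coefficients above are positive on $J$. So $r(\lambda)$ is a small positive multiple of the sum of the basis, plus a nonnegative combination of columns in $J$. By Carathéodory's theorem, the latter needs at most $n$ columns. Hence some $J_0\subseteq J$ with $|J_0|\le2n$ generates a cone containing a neighborhood of $r(\lambda)$ in $E$.

Put $\mu_j=1$ for $j\notin J\setminus J_0$. Applying Carathéodory's theorem again, choose $\mu\ge0$ on $J\setminus J_0$, with at most $n(n+1)/2$ nonzero entries there, so that $\sum_j\mu_jw_jw_j^T=P$.

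Let $\nu=(1-\varepsilon)\lambda+\varepsilon\mu$. It has at most $n^2+4n$ nonzero entries, is positive on $J_0$, and equals $\lambda$ outside $J$. For small $\varepsilon>0$, the vector $r(\nu)$ lies in $E$ close to $r(\lambda)$. Thus $r(\nu)=\sum_j\rho_jw_j$ with $\rho\ge0$ supported on $J_0$. On the support of $\nu$, take $v_j=\sqrt{\nu_j}\,w_j$ and $s_j=1+\rho_j/\sqrt{\nu_j}$, and pad the list with zero vectors. ∎

**Proof of Lemma 5.** Introduce a variable for each quadratic monomial, and a variable $u_0=1$. The system now consists of affine equations and product equations $u_iu_j=u_l$, with all variables in $[-1,1]$. Add the redundant product equation $u_lu_0=u_l$ for every $l$.

We first allow affine equations among the entries of any one column of $X$. For each product equation, create two *partner* rows whose first two entries are

$$(u_i,\ 1)\qquad\text{and}\qquad(u_j,\ -u'_l),$$

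where the $u'_l\in[-1,1]$ are new unknowns. Within each of the two columns, require all occurrences of the same unknown to agree. In the first column, also impose the affine equations of the system. Let $m$ be the number of rows.

For each pair of rows $a<b$ that are not partners, add a column with $1$ in row $a$, an unknown in $[-2,2]$ in row $b$, and zeros elsewhere. For each row, add a column with an unknown in $[0,3m]$ in that row and zeros elsewhere. Require $XX^T=9m^2I$.

Orthogonality of partners says that $u_iu_j=u'_l$. The redundant equations give $u'=u$, so $u$ solves the system.

Conversely, each solution $u$ extends in exactly one way. The unknown for a pair $a<b$ must be minus the inner product of their first two entries, which lies in $[-2,2]$. Each row then has squared norm at most $2+4m\le9m^2$ without its last unknown. That unknown is determined as a nonnegative square root, and it lies in $[0,3m]$.

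It remains to remove each affine equation $\sum_a\lambda_aX_{ac}=\kappa$. Append a row, and extend $\Gamma$ bilinearly as if this row were $\lambda^TX$. The extended Gram matrix forces it to equal $\lambda^TX$, because the difference has squared norm zero. Give the new row the interval $[\kappa,\kappa]$ in column $c$, and $[-3m\|\lambda\|_1,3m\|\lambda\|_1]$ in the other columns. This imposes the equation and nothing else. ∎
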